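# A characterization of the functions generated by recursive mixed integer rounding

Claude

*Autonomous unpublished manuscript*

Nemhauser and Wolsey obtained the valid inequalities of 0–1 mixed integer programs from superadditive functions built out of linear functions and a single rounding function $H_{1/2}$. We determine all the functions that can be built in this way with rational coefficients. They are the nondecreasing superadditive functions that are linear plus periodic, are rational and piecewise linear, and satisfy an averaging inequality on integer sets of lattice width at least two. Allowing also minima and integer parts, we give a necessary and sufficient condition for the value function of a rational mixed integer program to have such a formula. We also exhibit a value function that has no formula although all of its cuts have split rank at most two.

*Key words:* Superadditive functions, mixed integer rounding, value functions, split cuts, lattice width.

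## 1. Introduction

Nemhauser and Wolsey [14] proved that each valid inequality of a feasible 0–1 mixed integer program is implied by one coming from a superadditive function. They observed that nonnegative linear functions and finitely many applications of $H_{1/2}$ suffice to build this function. Their function is made for one inequality and one right-hand side. We ask the converse question: given a superadditive function, such as a cut-generating function of Gomory and Johnson [11] or a value function, does the recursion produce it exactly?

Theorem 8 answers this for rational coefficients. It rests on Theorem 5, which says when one formula, with minima and integer parts allowed, is an optimal dual solution for a whole set of right-hand sides of a rational program. As an application, the trivial lifting of the gauge of a rational polygon is produced by the recursion, up to sign and a linear term, unless the polygon is homothetic to a type 1 triangle.

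For pure integer programs, Blair and Jeroslow [3] showed that every value function is a formula in linear functions, sums, minima and integer parts. Cook, Gerards, Schrijver and Tardos [5] proved the companion result that the Chvátal rank is bounded independently of the right-hand side. Mixed integer value functions were studied in [4]. Blair [2] gave closed forms for them, but these use remainders, so their parts are not nondecreasing superadditive functions.

For a single inequality, the closest work concerns finiteness of the split rank. Cook, Kannan and Schrijver [6] showed that the rank can be infinite. Dey and Louveaux [9] settled the case of two-row intersection cuts, and Basu, Cornuéjols and Margot [1] and Del Pia [7] found general criteria. Our wide sets come from [1], and Proposition 3 is a form of the known criterion. These results do not decide whether a formula exists. The example in Section 5 shows that even a uniform bound of two on the split rank is not enough.

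## 2. Two classes of functions and the averaging property

Let $A$ and $G$ have columns $a_j$ and $g_j$ in $\mathbb R^m$, and put

$$P(b)=\{(x,y)\in\mathbb R^n_+\times\mathbb R^p_+ : Ax+Gy\le b\},\qquad T(b)=P(b)\cap(\mathbb Z^n\times\mathbb R^p).$$

Write $\bar F(d)=\lim_{\lambda\downarrow0}F(\lambda d)/\lambda$. If $F$ is superadditive and nondecreasing, and the $\bar F(g_j)$ exist and are finite, then

$$\sum_j F(a_j)x_j+\sum_j\bar F(g_j)y_j\le F(b) \tag{1}$$

is valid for $T(b)$. We use the function $H_{1/2}$ of [14] in the normalization

$$H(d_1,d_2)=H_{1/2}\Big(\frac{d_1}2,\frac{d_2}2\Big)=\frac{d_1+d_2}2-\operatorname{dist}\Big(\frac{d_1-d_2}2,\mathbb Z\Big)=\max_{k\in\mathbb Z}\min(d_1+k,\,d_2-k). \tag{2}$$

Note that $H=\min(d_1,d_2)$ when $|d_1-d_2|\le1$.

(A) *The class $\mathscr H$* is the smallest class that contains the functions $d\mapsto ud$ with $u\in\mathbb Q^m_+$ and is closed under positive rational combinations and under $(F_1,F_2)\mapsto H(F_1,F_2)$.

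(B) *The class $\mathscr H^*$* is obtained by also allowing $\min(F_1,F_2)$ and $\lfloor F_1\rfloor$.

We call $F$ *quasiperiodic* if $F(d)=ud-\psi(d)$, where $u$ is rational and, for some positive integer $k$, the following hold:

- $\psi$ is periodic with respect to $k\mathbb Z^m$;
- $[0,k]^m$ is a finite union of rational polytopes, the *pieces*, on each of which $\psi$ is a rational affine function.

Such a function is Lipschitz continuous.

**Proposition 1.** *Let $F\in\mathscr H^*$.*

(i) *$F$ is superadditive and nondecreasing. The function $\bar F$ exists with values in $\mathbb R\cup\{-\infty\}$, is nondecreasing, and satisfies $\bar F\le F$.*

(ii) *If $F=H(F_1,F_2)$, then $\bar F\le\min(\bar F_1,\bar F_2)$. If $F=\lfloor F_1\rfloor$, then $\bar F$ takes only the values $0$ and $-\infty$.*

(iii) *If $F\in\mathscr H$, then $F$ is quasiperiodic.*

**Proof.** Each operation is superadditive and nondecreasing, and these properties are preserved by composition [14, Propositions 3 and 4].

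Fix $d$. By induction, $F(\lambda d)=\mu+\nu\lambda$ for all small $\lambda>0$, with $\mu\le0$. So $\bar F(d)$ is $\nu$ if $\mu=0$ and $-\infty$ otherwise. Since $F(d)\ge kF(d/k)$ for positive integers $k$, we have $F\ge\bar F$.

If $F=H(F_1,F_2)$ and $\mu_1=\mu_2=0$, then $F(\lambda d)=\min(F_1(\lambda d),F_2(\lambda d))$ for small $\lambda$. If one of the $\mu_i$ is negative, then $\mu\le(\mu_1+\mu_2)/2<0$. For an integer part we have $\nu=0$. This proves (ii).

Part (iii) follows by induction from the middle expression in (2). □

An affine function is *integral* if its coefficients and constant term are integers. A nonempty set $R\subseteq\mathbb Z^n$ is *wide* if no integral affine function maps $R$ onto $\{0,1\}$. Thus a wide set is either a single point or has lattice width at least two within its affine hull. An example is $\{(0,0),(2,0),(0,2)\}$.

Given $F$, $A$ and $b$, define for $x\in\mathbb R^n_+$

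$$\Delta_F(x)=F(b)-\sum_jF(a_j)x_j-\bar F(b-Ax). \tag{3}$$

This is the slack in (1) when the residual $b-Ax$ is treated as one continuous column. By superadditivity, $\Delta_F\ge0$ on $\mathbb Z^n_+$.

*Averaging property.* There is an $\varepsilon>0$, called a *threshold*, such that for all $n$, all real $A$ and $b$, and all finite wide sets $R\subseteq\mathbb Z^n_+$,

$$\Delta_F<\varepsilon\ \text{ on }R\quad\Longrightarrow\quad\Delta_F\ge0\ \text{ on }\operatorname{conv}R .$$

In words, the inequality generated by $F$ cannot cut off a fractional point lying over a wide set of almost tight integer points.

**Proposition 2.** *Every $F\in\mathscr H^*$ has the averaging property.*

**Proof.** We use induction on the construction of $F$. Write $\Delta_i$ and $\varepsilon_i$ for the function (3) and the threshold of $F_i$. If $F$ is linear, then $\Delta_F=0$.

*Case 1.* $F=\lambda_1F_1+\lambda_2F_2$. Then $\Delta_F=\lambda_1\Delta_1+\lambda_2\Delta_2$, and both terms are nonnegative on $R$. Take $\varepsilon=\min_i\lambda_i\varepsilon_i$.

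*Case 2.* $F=\min(F_1,F_2)$. If $F(b)=F_i(b)$, then $\Delta_F\ge\Delta_i$ on $\mathbb R^n_+$. Take $\varepsilon=\min_i\varepsilon_i$.

*Case 3.* $F=\lfloor F_1\rfloor$. By Proposition 1(ii), $\Delta_F(x)$ is at least the affine function $F(b)-\sum_jF(a_j)x_j$, with equality wherever $\Delta_F$ is finite. This affine function is therefore nonnegative on $R$, and hence on $\operatorname{conv}R$. Any threshold will do.

*Case 4.* $F=H(F_1,F_2)$. Take $\varepsilon=\min(\frac12,\varepsilon_1,\varepsilon_2)$. Choose integers $\pi_j$ with

$$F(a_j)=\min(F_1(a_j)+\pi_j,\,F_2(a_j)-\pi_j).$$

Put $\beta_1=F(b)-F_1(b)$ and $\beta_2=F_2(b)-F(b)$. By (2), $\beta_2-\beta_1\le1$. By Proposition 1(ii), for $x\ge0$,

$$\Delta_F(x)\ge\Delta_1(x)+\beta_1-\pi x,\qquad \Delta_F(x)\ge\Delta_2(x)+\pi x-\beta_2 . \tag{4}$$

For $x\in R$ this gives $\beta_1-\frac12<\pi x<\beta_2+\frac12$. So $\pi x$ takes at most two consecutive integer values on $R$. As $R$ is wide, it takes a single value $k$.

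Since $F(b)\ge\min(F_1(b)+k,F_2(b)-k)$, either $\beta_1\ge k$ or $k\ge\beta_2$. By (4), for one index $i$ we have $\Delta_F\ge\Delta_i$ throughout $\operatorname{conv}R$. The induction hypothesis for $F_i$ completes the proof. □

## 3. From split cuts to functions

In this section $x\in\mathbb Z^n$ is free, $t$ is a single continuous variable, and all data are rational. A *split cut* for a polyhedron $E$ is an inequality valid for both $E\cap\{\sigma\le0\}$ and $E\cap\{\sigma\ge1\}$, for some integral affine function $\sigma(x)$. An inequality is *derivable* from $E$ if it becomes valid after finitely many split cuts have been added in succession.

We use two classical facts.

- If a rational polyhedron has an integer point, its integer hull is a polyhedron with the same recession cone [13].
- If it has none, then $0\le-1$ follows from its inequalities by finitely many nonnegative combinations and Chvátal–Gomory roundings [17].

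The next result is a version of the criterion of [1, 7]. We prove it in the form that we need. The first step of the proof is a special case of the convergence theorem in [8].

**Proposition 3.** *Let $Q\subseteq\mathbb R^n$ be a rational polyhedron containing an integer point, and let $s_i$, $i\in I$, be finitely many integral affine functions. Put*

$$E=\{(x,t):x\in Q,\ t\le s_i(x)\text{ for }i\in I\},\qquad X=\{x\in Q\cap\mathbb Z^n:s_i(x)\ge0\text{ for }i\in I\}.$$

*If every wide subset of $X$ lies in the zero set of some $s_i$, then $t\le0$ is derivable from $E$.*

**Proof.** Single points are wide, so $\min_is_i=0$ on $X$. At the other integer points of $Q$ we have $\min_is_i\le-1$. In particular, $t$ is bounded above on $E$. We use induction on $\dim X$.

Suppose $X=\emptyset$, and fix a Chvátal–Gomory refutation of the system $x\in Q$, $s_i(x)\ge0$. Assume that $t\le\theta$ has been derived, with $\theta\ge0$, and put $\eta=\theta-t$. Then $\eta\ge0$ and $-s_i(x)\le\eta$ are valid.

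For each line $\pi x\le\beta$ of the refutation we can derive $\pi x\le\beta+M\eta$, where $M>0$ depends on the line but not on $\theta$. This is clear for the initial lines and for nonnegative combinations. For a rounding step, let $f=\beta-\lfloor\beta\rfloor$ and use the split cut

$$\pi x\le\lfloor\beta\rfloor+M\eta/(1-f).$$

The last line gives $t\le\theta-1/M$. Finitely many repetitions yield $t\le0$.

Now let $X\ne\emptyset$. Suppose that $\sigma$ is integral, $\sigma(X)\subseteq\{0,1\}$ and $1\in\sigma(X)$. We claim that $Nt\le\sigma(x)$ is derivable for some $N>0$.

The convex hull of $E\cap\mathbb Z^{n+1}$ is a polyhedron, and $\sigma\ge0$ on its nonempty intersection with $\{t\ge0\}$. By linear programming duality, $\sigma\ge N_0t$ is valid for this hull for some $N_0\ge0$. Take an integer $N>N_0$ and put $s_i'=Ns_i-\sigma$. At an integer point of $Q$ outside $X$ we have $\min_is_i'<0$, while on $X$ we have $\min_i s'_i=-\sigma$.

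So the set corresponding to the $s_i'$ is $X'=X\cap\{\sigma=0\}$, which has smaller dimension. Since $s_i'=Ns_i$ on $X'$, the hypothesis is inherited. Induction, applied to the variable $t'=Nt-\sigma(x)$, proves the claim.

If $X$ is not wide, some integral $\sigma$ maps it onto $\{0,1\}$. Apply the claim to $\sigma$ and to $1-\sigma$. Then $t\le0$ is a split cut.

If $X$ is wide, some $s_i$ vanishes on $X$. The claim gives $Nt\le1-s_i(x)$. Together with $t\le s_i(x)$, this again makes $t\le0$ a split cut. □

We next turn a derivation into a function, following the method of [14, Theorem 11]. Two further points are needed: every split must be simulated by $H$ alone, and the function must commute with integer translations.

**Proposition 4.** *Let $\alpha x+\tau t\le w$ be a rational system with rows indexed by $L$, and with $w\ge0$. If $t\le0$ is derivable from it, there is a function $\Phi\in\mathscr H$ on $\mathbb R^L$ such that $\Phi(w)\le0$ and*

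$$\Phi(w'+\alpha x+\tau t)=\Phi(w')+t\qquad\text{for all }w'\in\mathbb R^L,\ x\in\mathbb Z^n,\ t\in\mathbb R. \tag{5}$$

**Proof.** Say that $\Phi\in\mathscr H$ *represents* $ax+a't\le a_0$ if $\Phi(w)\le a_0$ and (5) holds with $ax+a't$ in place of the final $t$. The coordinate functions represent the given rows. Represented inequalities are closed under nonnegative combinations and under increasing $a_0$.

All the polyhedra in the derivation contain the origin. So by Farkas' lemma and [14, Proposition 1], it suffices to prove the following. Let $\ell=ax+a't-a_0$, and let $\sigma=\pi x-\pi_0$ be integral. If

$$\ell\le\mu\sigma\quad\text{and}\quad\ell\le\nu(1-\sigma) \tag{6}$$

are represented, with $\mu,\nu>0$, then so is $\ell\le0$.

First let $\mu=\nu$, and let $\Phi_1,\Phi_2$ represent (6). Put

$$\Phi=\mu H(\Phi_1/\mu,\Phi_2/\mu)=\max_{k\in\mathbb Z}\min(\Phi_1+\mu k,\,\Phi_2-\mu k).$$

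Adding $\alpha x+\tau t$ to the argument increases $\Phi_1$ by $ax+a't-\mu\pi x$ and $\Phi_2$ by $ax+a't+\mu\pi x$. Shifting $k$ by $\pi x$ shows that $\Phi$ increases by $ax+a't$.

Also $\Phi_1(w)+\mu k\le a_0$ for $k\le\pi_0$, and $\Phi_2(w)-\mu k\le a_0$ for $k\ge\pi_0+1$. Hence $\Phi(w)\le a_0$, and $\Phi$ represents $\ell\le0$.

By symmetry it remains to treat $\mu>\nu$. Put $\mu'=(\mu-\nu)/2$ and $\ell'=\ell-\mu'\sigma$. Then (6), with the constant of its second inequality increased by $\mu'$, reads

$$\ell'\le\tfrac12(\mu+\nu)\sigma,\qquad\ell'\le\tfrac12(\mu+\nu)(1-\sigma).$$

By the first case, $\ell\le\mu'\sigma$ is represented. Taking a convex combination with $\ell\le\mu\sigma$, we may replace $\mu$ in (6) by $\max(\mu',\nu)$. After finitely many replacements, $\mu=\nu$. □

## 4. Value functions

Let $A,G,c,h$ be rational and consider

$$z(b)=\max\{cx+hy:(x,y)\in T(b)\}$$

on the set $D$ of real $b$ with $T(b)\ne\emptyset$. We assume $z(0)=0$, so that $z$ is finite on $D$. For $x\in\mathbb R^n_+$ put

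$$\phi_b(x)=\max\{cx+hy:(x,y)\in P(b)\}-z(b),$$

with value $-\infty$ if no such $y$ exists. This function is concave, and it is nonpositive at integer points.

An *obstruction at $b$* is a finite wide set $R\subseteq\mathbb Z^n_+$ such that $\phi_b$ is finite on $R$ and positive somewhere in $\operatorname{conv}R$. Its *deficiency* is $-\min_{x\in R}\phi_b(x)$, the largest amount by which one of its points falls short of optimality.

Let $u_i$, $i\in I$, be the vertices of $\{u\ge0:uG\ge h\}$, and let the vectors $v_j$ generate its extreme rays. Put $\alpha_i=u_iA-c$ and $\alpha_j=v_jA$. After scaling $(c,h)$ and the $v_j$, we may assume that all these vectors are integral. We include each constraint $x_k\ge0$ as a further index $j$, with $v_j=0$ and $\alpha_j=-e_k$, and denote the set of all indices $j$ by $J$. By duality,

$$\phi_b(x)=\min_{i\in I}\,(u_ib-z(b)-\alpha_ix)\qquad\text{if }\alpha_jx\le v_jb\text{ for all }j\in J, \tag{7}$$

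and $\phi_b(x)=-\infty$ otherwise. At integer points the finite values of (7) lie in a discrete set, so $z(b)$ is attained.

**Theorem 5.** *For a nonempty set $B\subseteq D$ the following are equivalent.*

(a) *Some $F\in\mathscr H^*$ satisfies $F\ge z$ on $D$ and $F=z$ on $B$.*

(b) *There is an $\varepsilon>0$ such that every obstruction at every $b\in B$ has deficiency at least $\varepsilon$.*

*When they hold, $F$ can be taken to be the minimum of finitely many functions of the form*

$$\Phi\big((u_id)_{i\in I},(\lfloor v_jd\rfloor)_{j\in J}\big),\qquad\Phi\in\mathscr H, \tag{8}$$

*each of which is at least $z$ on $D$. In particular, $z$ agrees on $D$ with a member of $\mathscr H^*$ if and only if* (b) *holds with $B=D$.*

**Proof.** Assume (a), and let $b\in B$ and $(x,y)\in P(b)$. From $F\ge z$ we obtain $F(a_j)\ge c_j$ and $\bar F(b-Ax)\ge\bar F(Gy)\ge hy$. Hence $\Delta_F\le-\phi_b$. So (b) holds with the threshold of Proposition 2.

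Now assume (b). Choose an integer $N\ge n+1$ with $1/N\le\varepsilon$. For each $b\in D$ choose an optimal integer vector $x^b$ and define

$$w_i(b)=u_ib-z(b)-\alpha_ix^b\quad(i\in I),\qquad w_j(b)=\lfloor v_jb\rfloor-\alpha_jx^b\quad(j\in J).$$

Then $w(b)\ge0$. Moreover,

$$\phi_b(x^b+x)=\min_{i\in I}\,(w_i(b)-\alpha_ix)\qquad\text{whenever }\alpha_jx\le w_j(b)\text{ for all }j\in J. \tag{9}$$

Let $\hat w(b)$ be $w(b)$ with each coordinate rounded up to a multiple of $1/N$. Let $\Omega$ be the closure of $\{\hat w(b):b\in B\}$ in the compact space $(\frac1N\mathbb Z_+\cup\{\infty\})^{I\cup J}$.

Fix $w\in\Omega$, and let $L$ be the set of its finite coordinates. Put

$$Q=\{x:\alpha_jx\le w_j\text{ for }j\in J\cap L\},\qquad s_i(x)=N(w_i-\alpha_ix)\quad\text{for } i\in I\cap L.$$

Then $0\in Q$. We verify the hypothesis of Proposition 3.

Let $R\subseteq X$ be wide, and let $R_0\subseteq R$ be an affine basis of its affine hull. Only finitely many affine functions on that hull map $R_0$ onto $\{0,1\}$. For each one that is the restriction of an integral function, add to $R_0$ a point of $R$ at which its value lies outside $\{0,1\}$. The result is a finite wide set $R'$.

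Choose $b\in B$ such that $\hat w(b)$ agrees with $w$ on $L$, and such that $w_l(b)>\alpha_lx$ for all $l\notin L$ and $x\in R'$. By (9), $\phi_b>-1/N$ on $x^b+R'$. So by (b) this set is not an obstruction.

Let $\bar x$ be the barycenter of $R_0$. Then $\phi_b(x^b+\bar x)\le0$, so some $i\in I\cap L$ has $w_i(b)-\alpha_i\bar x\le0$. Therefore $s_i(\bar x)<1$.

The values of $s_i$ on $R_0$ are nonnegative integers, they are congruent modulo $N$, and their sum is less than $|R_0|\le N$. They are therefore equal, and being less than one they are zero. Thus $s_i$ vanishes on $R$, as required.

Proposition 3 now shows that $t\le0$ is derivable from the system

$$\alpha_ix+t\le w_i\quad(i\in I\cap L),\qquad\alpha_jx\le w_j\quad(j\in J\cap L).$$

Let $\Phi_w$ be the function given by Proposition 4, regarded as independent of the coordinates outside $L$. Let $F_w$ be the corresponding function (8). By (5),

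$$F_w(d)=z(d)+\Phi_w(w(d))\qquad\text{for all } d\in D.$$

Since $w(d)\ge0$ and $\Phi_w$ is nondecreasing, $F_w\ge z$ on $D$. Since $\Phi_w(w)\le0$, equality holds whenever $w(d)\le w$.

The sets $\{w':w'\le w\}$, $w\in\Omega$, are open and cover $\Omega$. Choose a finite subcover, and let $F$ be the minimum of the corresponding $F_w$. As $w(b)\le\hat w(b)\in\Omega$ for $b\in B$, this $F$ satisfies (a). □

The theorem also applies with free variables, which we write as differences. For integer variables, the map $(x^+,x^-)\mapsto x^+-x^-$ sends obstructions to obstructions of the same deficiency. Conversely, an obstruction lifts by $x\mapsto(x+x^0,x^0)$ for a large integer vector $x^0$.

The following observation, which holds with or without sign constraints, helps in checking (b).

**Proposition 6.** *With the $\alpha_i$ integral, let $R$ be an obstruction at $b$ of deficiency less than one. Let $x^0$ be an integer point of $\operatorname{conv}R$, and let $i$ attain the minimum in* (7) *at $x^0$. Then $x^0$ maximizes $\alpha_ix$ over $\operatorname{conv}R$, and $x^0$ is not in the relative interior of $\operatorname{conv}R$.*

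**Proof.** The $i$th term of (7) is at most $0$ at $x^0$ and exceeds $-1$ at each $x\in R$. So the integer $\alpha_i(x^0-x)$ is nonnegative. If $x^0$ were in the relative interior, this term would be constant on $\operatorname{conv}R$. Then $\phi_b$ would be nonpositive there, a contradiction. □

**Corollary 7.** *Condition* (a) *of Theorem 5 holds in each of the following cases.*

(i) *For every $b\in B$, all feasible integer vectors are 0–1 vectors.*

(ii) *There is only one integer variable.*

(iii) *We have $n\le3$, the feasible integer vectors for all $b\in B$ lie in one finite set $V$, and $c$ lies on none of the finitely many hyperplanes $(u_iA-c)(x-x')=0$, where $i\in I$ and $x\ne x'$ are in $V$.*

**Proof.** A single point is never an obstruction. In case (i) there are no other wide sets.

In the other cases, let $R$ be an obstruction of deficiency less than one. In case (ii), $\operatorname{conv}R$ has an interior integer point, contrary to Proposition 6.

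In case (iii), Proposition 6 shows that every integer point of $\operatorname{conv}R$ is a vertex. A lattice polytope of dimension one, two or three with this property has lattice width one. In dimension three this is Howe's theorem [16]. So $R$ is not wide. □

Part (iii) fails for $n=4$. There is a lattice simplex $S\subseteq\mathbb R^4_+$ of width at least two whose only integer points are its vertices $x^0,\dots,x^4$ [12]. Let $\lambda_i(x)$ be the barycentric coordinates. For any $c$ with all $|cx^i|<\frac15$, maximize $cx+y$ subject to

$$x\in S,\qquad y+\lambda_i(x)\le1-cx^i\quad(i=0,\dots,4).$$

Every vertex has value $0$ and the barycenter has positive value. So the vertices form an obstruction of deficiency zero.

## 5. The functions generated by the recursion

We now consider functions that are not given as value functions. The idea is to express such a function by a program with one integer variable for each cell of a fine subdivision, in which only the continuous part of a column depends on its position within the cell. Programs whose right-hand side is a linear image of the argument, as here, were used in [4].

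**Theorem 8.** *For $F:\mathbb R^m\to\mathbb R$ the following are equivalent.*

(a) *$F\in\mathscr H$.*

(b) *$F$ is quasiperiodic and $F\in\mathscr H^*$.*

(c) *$F$ is quasiperiodic, superadditive and nondecreasing, and has the averaging property.*

**Proof.** Propositions 1 and 2 show that (a) implies (b) and (b) implies (c). Assume (c), with $F(d)=ud-\psi(d)$, period lattice $k\mathbb Z^m$ and threshold $\varepsilon$.

The function $\psi$ is subadditive and bounded, so $\psi\ge0$. The function $\bar F$ is piecewise linear, concave and nondecreasing. Hence $\bar F(d)=\min_ir_id$ for finitely many $r_i\in\mathbb Q^m_+$. We also have $\bar\psi(d)=ud-\bar F(d)\ge0$. Let $\kappa$ be a Lipschitz constant for $F$, and therefore for $\bar F$.

Let $W$ consist of the vectors $\pm ke_j$ and all vertices of pieces at which $\psi$ vanishes. For $f\in W$, some positive multiple $qf$ is a period, so $\psi(-f)=\psi((q-1)f)=0$. By subadditivity, $f$ is itself a period of $\psi$. If $d$ lies in a piece with a vertex $f\in W$, then $\psi$ is affine on $[f,d]$. Therefore $\bar\psi(d-f)=\psi(d)$, that is,

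$$F(d)=F(f)+\bar F(d-f). \tag{10}$$

On the remaining pieces $\psi\ge\psi_0$ for some $\psi_0>0$. Put $M=(1+\max\psi)/\psi_0$. Subdivide these pieces into rational polytopes $C_l$ of diameter at most $\eta$, where $2\kappa M\eta\le\varepsilon/2$. On $C_l$ write $F(d)=p_ld+q_l$.

Consider the following program, in which $\xi_f$ and $x_l$ are nonnegative integers and $y_l\in\mathbb R^m$ and $t\in\mathbb R$ are free:

$$\begin{aligned}\max\quad&\sum_{f\in W}F(f)\xi_f+\sum_l(p_ly_l+q_lx_l)+t\\ \text{s.t.}\quad& t+r_i\Big(\sum_{f\in W}f\xi_f+\sum_ly_l\Big)\le r_id\quad\text{for all }i,\\& y_l\in x_lC_l\quad\text{for all }l.\end{aligned} \tag{11}$$

The last constraints are homogeneous linear inequalities in $(x_l,y_l)$. So (11) is a rational program with right-hand side $b(d)=((r_id)_i,0)$.

In any solution of its linear relaxation we can write $y_l=x_la_l$ with $a_l\in C_l$. With $t$ as large as possible, the objective value is

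$$\sum_fF(f)\xi_f+\sum_lF(a_l)x_l+\bar F\Big(d-\sum_ff\xi_f-\sum_la_lx_l\Big). \tag{12}$$

For integer $(\xi,x)$ this is at most $F(d)$, by superadditivity. The value $F(d)$ is attained: translate $d$ into $[0,k]^m$ using the columns $\pm ke_j$, and then use either one cell $C_l$ or (10). Thus $z(b(d))=F(d)$.

We verify condition (b) of Theorem 5 for $B=\{b(d):d\in\mathbb R^m\}$. Let $R$ be a finite wide set of vectors $(\xi,x)$. Suppose that each of them extends to a solution of (11) with value greater than $F(d)-\min(1,\varepsilon/2)$.

Expression (12) is at most $ud-\psi_0\sum_lx_l$. So $\sum_lx_l\le M$ for all points of $R$. Consequently, for these points, changing the vectors $a_l$ within their cells changes (12) by at most $2\kappa M\eta\le\varepsilon/2$.

Now take any solution of the linear relaxation with $(\bar\xi,\bar x)\in\operatorname{conv}R$, and write $\bar y_l=\bar x_l\bar a_l$ with $\bar a_l\in C_l$. Form $\Delta_F$ with right-hand side $d$ and with the columns $f\in W$ and $\bar a_l$. Then $\Delta_F$ is $F(d)$ minus (12), evaluated with $a_l=\bar a_l$.

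By the preceding estimate, $\Delta_F<\varepsilon$ on $R$. The averaging property gives $\Delta_F(\bar\xi,\bar x)\ge0$. So the chosen solution has value at most $F(d)$, and $R$ is not an obstruction.

By Theorem 5, $F$ is the minimum of finitely many functions $F_1,\dots,F_s$, each of the form (8) evaluated at $b(d)$. It remains to remove the integer parts and the minimum.

Since $t$ is free, every dual ray $v_j$ vanishes on the rows of (11) that contain $t$. The other rows have right-hand side zero. Hence $v_jb(d)=0$, and $F_1,\dots,F_s\in\mathscr H$.

These functions are quasiperiodic and at least $F$, so each has linear part $ud$. Their differences are therefore bounded by some rational $\omega>0$. Then

$$\min(F_1,F_2)=\omega H(F_1/\omega,F_2/\omega)\in\mathscr H,$$

and repeating this gives $F\in\mathscr H$. □

For a quasiperiodic function, (3) becomes

$$\Delta_F(x)=\sum_j\psi(a_j)x_j+\bar\psi(b-Ax)-\psi(b),$$

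which does not involve $u$. Theorem 8 is therefore also a statement about the continuous rational piecewise linear subadditive functions $\psi$ of the group problem [11]. Any rational $u$ that makes $ud-\psi(d)$ nondecreasing may be used.

The functions $H_\gamma$ of [14] satisfy

$$(1-\gamma)H_\gamma(d_1,d_2)=\max_{k\in\mathbb Z}\min(d_1+(1-\gamma)k,\;d_2-\gamma k).$$

So by Corollary 7(ii) and Theorem 8, they and the functions $F_\gamma(d)=H_\gamma(0,d)$ belong to $\mathscr H$ for rational $\gamma\in(0,1)$. Admitting them as operations would not enlarge either class.

A *type 1 triangle* is an image of $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ under an affine automorphism of $\mathbb Z^2$. Dey and Louveaux [9] showed that the facets coming from all other maximal lattice-free triangles and quadrilaterals have finite split rank. We show that the whole function obtained by trivial lifting (see [10]) has a single finite formula.

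**Corollary 9.** *Let $K\subseteq\mathbb R^2$ be a rational polygon with the origin in its interior and with gauge $\rho$. Put $\psi(d)=\min_{x\in\mathbb Z^2}\rho(d-x)$, and let $u$ be a rational vector such that $F(d)=ud-\psi(d)$ is nondecreasing. Then $F\in\mathscr H$ if and only if $K$ is not homothetic to a type 1 triangle.*

**Proof.** We have $\bar\psi=\rho$. Write $\bar F(d)=\min_ir_id$, with one $r_i\ge0$ for each edge of $K$. Then $F(d)$ is the value of

$$\max\{ux+t:\ t+r_ix\le r_id\text{ for all }i,\ x\in\mathbb Z^2\}.$$

For this program $\phi(x)=\psi(d)-\rho(d-x)$, and the $\alpha_i$ are nonzero. Scale the objective so that they are integral. If $F\notin\mathscr H$, then by Theorems 5 and 8 there are obstructions $R$ with arbitrarily small deficiency $\delta<1$.

By Proposition 6, $S=\operatorname{conv}R$ has no integer point in its relative interior. Since $R$ is wide, $S$ is two-dimensional. A lattice polygon without interior integer points either has width one or is a type 1 triangle [15]. So $S$ is a type 1 triangle.

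Apply Proposition 6 to the midpoints of its edges. It shows that the three outer normals of $S$ occur among the $\alpha_i$, so only finitely many triangles $S$ arise, up to translation. It also shows that the corresponding terms of (7) are nonpositive on these edges.

The set $\{\phi\ge-\delta\}$ is a homothetic copy of $-K$. It contains $S$, and it is contained in the triangle obtained by relaxing each of the three edge inequalities by $\delta$. Letting $\delta$ tend to zero shows that $-K$, and hence $K$, is homothetic to a type 1 triangle.

Conversely, suppose that $b-\lambda K$ is a type 1 triangle for some $\lambda>0$. After an integer translation it lies in $\mathbb R^2_+$. We have $\psi(b)=\lambda$. With $A$ the identity matrix, $\Delta_F(x)=\rho(b-x)-\lambda$. This vanishes at the three vertices and is negative at $b$, so the averaging property fails. □

In Corollary 9 the exceptional functions already generate a cut of infinite split rank. The next function fails for a different reason.

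**Example.** Let

$$\Lambda=\{v\in\mathbb Z^3:v_1+v_2+v_3\equiv0\pmod 4\},\qquad\psi(d)=\min_{v\in\Lambda}\|d-v\|_1,$$

and put $F(d)=d_1+d_2+d_3-\psi(d)$. This function is quasiperiodic. It is the value function of

$$\max\Big\{\sum_iv_i-2\sum_iy_i:\ v-y\le d,\ v\in\Lambda,\ y\ge0\Big\},$$

and $\bar F(d)=2\sum_i\min(d_i,0)$.

*1. The function $F$ is not in $\mathscr H^*$.* Take

$$a_1=(1,0,-1),\qquad a_2=(0,1,-1),\qquad b=(\theta,\theta,\theta-2),\qquad0<\theta<\tfrac12 .$$

If $v\in\Lambda$ has nonzero coordinate sum, then $\|v-b\|_1\ge2+3\theta$. If its sum is zero, then $v-b$ has sum $2-3\theta$ and has a coordinate that is at most $-\theta$. In that case $\|v-b\|_1\ge2-\theta$, with equality at $v=a_1+a_2$. Hence $\psi(b)=2-\theta$ and

$$\Delta_F(x)=|x_1-\theta|+|x_2-\theta|+|2-\theta-x_1-x_2|-(2-\theta).$$

This equals $2\theta$ on the wide set $\{(0,0),(2,0),(0,2)\}$, and it equals $-2\theta$ at $(\frac23,\frac23)$. As $\theta$ is arbitrarily small, there is no threshold. Proposition 2 gives the claim.

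*2. For all $A$, $G$ and $b$, inequality (1) has split rank at most two.* Let $v^j\in\Lambda$ be nearest to $a_j$, and put $v(x)=\sum_jv^jx_j$. The left side of (1) is $\ell_1+\ell_2+\ell_3$, where

$$\ell_i=v_i(x)+2\sum_j\min(a_{ij}-v^j_i,0)\,x_j+2\sum_j\min(g_{ij},0)\,y_j .$$

Row $i$ of $P(b)$ implies $\ell_i\le b_i-|b_i-v_i(x)|$. Let $f_i$ be the piecewise linear interpolation of $s\mapsto|b_i-s|$ at the integers. The function $v_i(x)$ is integral, so one split cut gives $\ell_i\le b_i-f_i(v_i(x))$. On the first split closure we therefore have

$$\sum_i\ell_i\le\sum_ib_i-g\Big(\sum_iv_i(x)\Big),\qquad g(s)=\min\Big\{\sum_if_i(v_i):v\in\mathbb R^3,\ \sum_iv_i=s\Big\}.$$

The function $g$ is convex. For integer $s$ the minimum is attained at an integer vector, since the $f_i$ have integer breakpoints. So $g\ge\psi(b)$ at all multiples of four.

Consequently the interval $\{g<\psi(b)\}$ lies strictly between two consecutive multiples of four. One further split, on the integral function $\frac14\sum_iv_i(x)$, yields (1).

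## 6. Conclusions

With rational coefficients, the recursion of [14] produces exactly the quasiperiodic nondecreasing superadditive functions that have the averaging property. Minima and integer parts produce no further quasiperiodic functions. With these two operations, the same idea describes the rational mixed integer programs to which a formula of the Blair–Jeroslow kind extends. In contrast with the pure integer case, a rank bound independent of the right-hand side need not come with a formula.

Our proofs use compactness and give no estimate of the size of the formulas. Two problems remain: (a) decide from the pieces of a quasiperiodic function whether it has the averaging property; (b) bound the number of applications of $H$ that are needed when it does.
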